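# LINEAR TIME ALGORITHMS FOR SPARSE RANDOM TRANSPORTATION PROBLEMS WITH SPARE CAPACITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karp, Motwani and Nisan showed that a transportation problem on a dense bipartite graph, with bounded random capacities, can be solved in linear time with high probability if the supplies and demands are realizable with both a multiplicative and an additive margin. We extend their algorithmic result to sparse graphs, remove the additive margin, and treat costs in two ranges. There are $n$ sources, $n$ sinks and $m$ edges. The edge data are i.i.d. with a known distribution, the expected degree is $d$, and the supplies and demands are fixed in advance. Each of the following takes $O(m)$ time with high probability, where $C$ is a constant.

1. An exact maximum flow is found, whether or not the instance is feasible, if capacities are at most $K$, the supplies could be shipped using at most $1-\epsilon$ times the mean capacity on each pair, and $d\ge (K/\epsilon)^{20}\log^C n$.
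2. A minimum-cost maximum flow is found, for any joint distribution of polynomially bounded integer capacities and costs, if $d\ge\log^C n$ and the total supply is at most $nd/\log^C n$.
3. A minimum-cost feasible flow is found for independent uniform costs if the supplies could be shipped using between $\epsilon$ and $1-\epsilon$ times the mean capacity on each pair, and $d\ge (K\log n/\epsilon)^C$.

## 1. Introduction

Karp, Motwani and Nisan [KMN] solve a random flow problem by replacing the capacities with their mean, imitating the solution of the resulting deterministic problem, and repairing the error with a reserve of unused edges. Their repair succeeds because the graph is dense and every vertex is known to have some supply or demand to spare. They ask what can be done for sparse graphs, for capacities and margins that vary with $n$, and for minimum-cost flow. This paper gives answers to these questions.

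Our algorithms fix the flow on almost all edges and pass the remaining edges, which we call the *kernel*, to a general flow algorithm. The kernel is so small that the logarithmic factors of the general algorithm are absorbed. The difficulty is exactness. When some supplies and demands are small, an optimal flow may need a particular edge between two vertices that nothing in the deterministic problem singles out. Adding this edge to the kernel may create the need for another, and so on. We show that $O(\log^2 n)$ enlargements of the kernel suffice when the total supply is small. When it is large and there is spare capacity, the vertices that matter can be named in advance.

The remainder of this section defines the problems and compares our results with earlier ones. Section 2 collects some tools. Section 3 treats minimum-cost flow for a small total supply. Section 4 uses that result to prove our main theorem, on maximum flow. Section 5 returns to costs for a large total supply, and §6 describes what is left open.

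### 1.1. Problem definitions

**Capacitated Transportation Problem.** There are a set $S$ of $n$ sources and a set $T$ of $n$ sinks. Source $i$ has supply $a_i$ and sink $j$ has demand $b_j$, with $\sum a_i=\sum b_j=A$. The pair $(i,j)$ has capacity $c_{ij}$ and unit cost $\gamma_{ij}$. All these numbers are nonnegative integers bounded by a fixed polynomial in $n$. A pair with $c_{ij}>0$ is an *edge*, and the input lists the $m$ edges.

A *flow* is a matrix $0\le f\le c$ whose row sums are at most $a$ and whose column sums are at most $b$. It is *feasible* if it ships all $A$ units, *maximum* if it ships as much as possible, and *optimal* if it is a maximum flow of least cost. We write $a(X)$, $c(X,Y)$ and so on for sums over sets.

**Probabilistic formulation.** The vectors $a,b$ are arbitrary, but are fixed before the graph is drawn. The pairs $(c_{ij},\gamma_{ij})$ are i.i.d. Their distribution may depend on $n$ and is known to the algorithm. Put
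$$p=\Pr[c_{ij}>0],\qquad d=np,\qquad \mu=\mathrm E\,c_{ij},\qquad \Delta=n\mu .$$
For $0<\epsilon<1$, call $(a,b)$ *$\epsilon$-slack* if some real matrix with row sums $a$ and column sums $b$ has all entries in $[0,(1-\epsilon)\mu]$. Call it *$\epsilon$-interior* if the entries can be taken in $[\epsilon\mu,(1-\epsilon)\mu]$.

Arithmetic on $O(\log n)$-bit numbers and the toss of a biased coin take unit time. We take $\mu$ and $\epsilon$ to be rationals of that length. "With high probability" (w.h.p.) means with probability $1-O(n^{-\alpha})$ for any fixed $\alpha$. Logarithms are binary, and $n$ is assumed large.

### 1.2. Previous work and main results

Hassin and Zemel [HZ] gave a linear time algorithm for complete graphs with positive random capacities and restricted supplies and demands. The Directed Transportation Theorem of [KMN] allows i.i.d. capacities in $\{0,\dots,K\}$ with mean at least $1+\epsilon$, where $K$ and $\epsilon$ are constants. It requires $a$ and $b$ to be the row and column sums of a 0/1 matrix after a constant $D+1$ has been subtracted from every entry. It then finds a feasible flow in $O(n^2)$ time with probability $1-O(n^{-\gamma})$.

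More is known when all supplies and demands equal one. Augmenting path algorithms for matching are fast on random graphs [Mo], and Chebolu, Frieze and Melsted [CFM] obtain linear expected time when the average degree is a large constant. Karp [Ka] solves the assignment problem with i.i.d. costs in expected time $O(n^2\log n)$. For uniform costs the optimal assignment uses only very cheap edges [FS], and expected time $O(n^2)$ is attainable [SSW].

For general supplies and demands on sparse graphs, the best bounds we know of are the worst-case ones. Minimum-cost flow takes time $(m+n^{3/2})\log^{O(1)}n$ by [BLL], time $m^{1+o(1)}$ by [CKL], and time $m\log^{O(1)}n$ by the recent algorithm of Wice [Wi]. We reduce this to $O(m)$, the time needed to read the input, on three families.

Our main result is Theorem 4.1. It finds an exact maximum flow for every $\epsilon$-slack pair $(a,b)$ when capacities are at most $K$ and $d\ge(K/\epsilon)^{20}\log^{O(1)}n$. Thus $p$ may be as small as $\log^{O(1)}n/n$, and on dense graphs $K$ and $1/\epsilon$ may grow as small powers of $n$.

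The instances of [KMN] are included. Adding $(D+1)/n$ to every entry of their 0/1 matrix shows that $(a,b)$ is $\epsilon/(2+2\epsilon)$-slack, and they have $p\ge1/K$. Without the additive margin a feasible flow need not exist: let $a_1=b_1=1$ and let all other entries be zero. Our theorem therefore makes no assertion of existence. It finds a feasible flow if there is one, and a maximum flow and minimum cut in any case.

Theorem 3.1 finds an optimal flow for any distribution of capacities and costs, provided that $d$ exceeds a fixed power of $\log n$ and $A$ is smaller than $nd$ by such a power. Theorem 5.1 does so for uniform costs and $\epsilon$-interior $(a,b)$ when $d\ge(K\log n/\epsilon)^{O(1)}$.

The imitation of a deterministic solution and the use of a reserve come from [KMN]. Solving a sample and then enlarging it is familiar from Clarkson's linear programming algorithm [Cl]. Bounding dual variables by short alternating paths is the method of Frieze and Sorkin [FS].

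## 2. Preliminaries

### 2.1. A general algorithm and some standard facts

THEOREM 2.1 ([Wi, Theorem 2.1]). *In a digraph with $n$ vertices and $m$ arcs, whose capacities, costs and demands are integers of polynomial magnitude, an integral minimum-cost flow can be found, or infeasibility certified, in expected time $(m+n)\log^{O(1)}n$.*

By restarting slow runs we obtain time $O((m+n)\log^{c_0}n)$ w.h.p., for a constant $c_0$. Throughout the paper
$$L=\lceil\log^{c_0+5}n\rceil .$$
Nothing else about this algorithm is used. With [CKL] in its place, the proofs hold with a suitable $L=n^{o(1)}$.

A *potential* for a flow is a function $\pi$ such that every residual arc $(u,v)$ has nonnegative *reduced cost* $\mathrm{cost}(u,v)+\pi(u)-\pi(v)$. A flow meeting prescribed demands has minimum cost exactly when it has a potential. By complementary slackness, all minimum-cost flows have the same potentials. If the residual graph is strongly connected, its shortest-path distances satisfy $\mathrm{dist}(u,v)=\max_\pi(\pi(v)-\pi(u))$. Hence *these distances depend only on the instance*.

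We use the Chernoff bound in the following form. Let $Z$ be a sum of independent variables in $[0,K]$, with $\mathrm EZ\le z$, and let $\nu\le z$. Then
$$\Pr[\,|Z-\mathrm EZ|\ge\nu\,]\le2\exp(-\nu^2/3Kz).\tag{1}$$
We always have $d\ge L^5$. So w.h.p. all degrees are at most $2d$ and $m\ge nd/2$, and we assume this from now on.

### 2.2. Two combinatorial lemmata

Given a maximum flow, call a vertex *reachable* if a residual path leads to it from a source with unused supply. The reachable vertices form the smallest source side of a minimum cut, so they do not depend on the choice of flow. This remains true when total supply and total demand differ.

LEMMA 2.1. *Let $X$ be the set of reachable sources and let $j$ be a reachable sink. Then $b_j\le c(X,j)$, and $X$ is also the set of reachable sources in the instance with $j$ deleted.*

PROOF. The demand at $j$ is met, since the flow is maximum. Every source that ships to $j$ is reachable through $j$. This proves the inequality.

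Delete $j$ and the flow into it. The sources that gain unused supply lie in $X$, so no new vertex becomes reachable and the flow remains maximum. A residual path through $j$ continued to a source that now has unused supply. Thus every source in $X$ is still reachable. □

The next lemma is a standard way of extracting an expander; see [Kr].

LEMMA 2.2. *Suppose a digraph on $k$ vertices has an arc from $X$ to $Y$ whenever $X,Y$ are disjoint sets of size at least $k/10$. Then it has a set of at least $4k/5$ vertices, each of which reaches every other by a path of at most $2\lceil\log k\rceil+1$ arcs.*

PROOF. Let $\partial U$ denote the out-neighbors of $U$ outside $U$. Take a largest $U$ with $|U|\le k/5$ and $|\partial U|\le|U|$. At least $3k/5$ other vertices receive no arc from $U$, so $|U|<k/10$.

Let $Z$ be nonempty and disjoint from $U$, with $|Z|\le k/10$. Maximality gives $|\partial(U\cup Z)|>|U|+|Z|$, and so $|\partial Z\setminus U|>|Z|$. Hence every vertex outside $U$ reaches more than $k/10$ vertices within $\lceil\log k\rceil$ steps. The reversed digraph gives a corresponding set $U'$. For two vertices outside $U\cup U'$, the out-ball of the first either meets the in-ball of the second or sends an arc to it. □

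## 3. The lightly loaded transportation problem

Consider instances that satisfy the following conditions.

(a) The joint distribution of capacity and cost is arbitrary, subject to $d\ge L^5$.

(b) $A\le nd/L^5$.

No realizability condition is imposed, and the supplies may be distributed very unevenly.

THEOREM 3.1 (Light Transportation Theorem). *Under conditions* (a) *and* (b), *the Light Transportation Algorithm finds an optimal flow in $O(m)$ time w.h.p.*

Let $M$ exceed $n$ times the largest possible cost. Add a vertex $o$, uncapacitated arcs $(i,o)$ and $(o,j)$ of cost $M$, and uncapacitated arcs $(o,i)$ and $(j,o)$ of cost $3M$, for all $i\in S$ and $j\in T$. Require all supplies and demands to be met.

The arcs of cost $3M$ carry no flow at an optimum, because any unit can be delivered for $2M$. They serve only to keep residual graphs strongly connected. An augmenting path in the original graph costs less than $2M$. Hence the minimum-cost flows of the enlarged network are the optimal flows of the original one, with the unshipped units passing through $o$.

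Set
$$\Theta=d/L^4,\quad B=\lfloor\Theta\rfloor+2,\quad N=\lceil n/L\rceil,\quad \ell=4\log n+4,\quad R=\lceil2(\ell+1)\ln n\rceil+1 .$$
Every source and sink is either *open* or *closed*, and an open vertex stays open.

**The Light Transportation Algorithm.**

*Step* (1). Using quantiles $g_1\le\dots\le g_R$ of the cost of an edge, and breaking ties at random, place the cheapest edges in *bands* $1,\dots,R$. An edge belongs to each band with probability $L^{-2}$. Edges in bands $1,\dots,t$ cost at most $g_t$, and all other edges cost at least $g_t$. Give every edge in a band an independent uniform *label* from $\{1,\dots,B\}$.

*Step* (2). Open the vertices whose supply or demand exceeds $\Theta$.

*Step* (3). For $t=1,\dots,R$, do the following.

*Step* (3.1). Let the kernel $H_t$ consist of the arcs at $o$, bands $1,\dots,t$, and all edges with an open end. Find an integral minimum-cost flow $f_t$ in $H_t$.

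*Step* (3.2). In the residual graph of $f_t$ in $H_t$, make all arcs uncapacitated. Find a cheapest integral flow of $N$ units from the closed sinks to the closed sources, in which each of these vertices sends or receives at most one unit. Open the $2N$ vertices that send or receive a unit.

*Step* (4). Return $f_R$.

By (b), Step (2) opens at most $n/L$ vertices on each side. Thus at most $(R+1)N=o(n)$ vertices on each side are ever open. Step (3.2) can always be carried out, since the residual graph is strongly connected and has no negative cycle.

### 3.1. Analysis of the Light Transportation Algorithm

Fix a round $t$. For the analysis, subtract $g_t$ from the cost of each arc entering $T$ and add it to the cost of each arc leaving $T$. This changes none of the minimizers in Step (3). Now edges of band $t$ have cost at most zero, and edges outside $H_t$ have cost at least zero. Distances refer to the residual graph of $f_t$ in $H_t$. An edge is *idle* if $f_t$ is zero on it.

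LEMMA 3.1. *W.h.p. every vertex meets at most $N/10$ edges of the bands. Moreover, in every round $t$, any $N/30$ or more closed sources and any $N/30$ or more sinks are joined by an idle edge of band $t$.*

PROOF. A vertex meets $Rd/L^2=o(N)$ band edges in expectation, so the first claim follows from (1).

For fixed $X\subseteq S$ and $Y\subseteq T$ of size at least $N/30$, the expected number of edges of band $t$ between them is at least $|X|d/(30L^3)$. By (1), the actual number exceeds $\Theta|X|$ except with probability $\exp(-\Omega(nd/L^4))$. Since $d\ge L^5$, we may sum this over all $R4^n$ choices of $t,X,Y$. If the sources in $X$ are closed, at most $\Theta|X|$ of their edges carry flow. □

LEMMA 3.2. *There are a potential $\pi$ for $f_t$ in $H_t$ and a number $\lambda$ with the following properties.*

(i) *If source $i$ and sink $j$ remain closed after Step* (3.2), *then $\pi(i)-\pi(j)\ge\lambda$.*

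(ii) *The sinks opened in Step* (3.2) *are matched to the sources opened there by $N$ simple residual paths, each of cost at most $\lambda$.*

PROOF. Formulate Step (3.2) with a new initial vertex and a new terminal vertex, attached by arcs of capacity one and cost zero. Take a potential for its solution, equal to $0$ at the initial vertex, and let $\lambda$ be its value at the terminal vertex. The other arcs are uncapacitated, so this is also a potential for $f_t$.

An unused closed sink has $\pi(j)\le0$, and an unused closed source has $\pi(i)\ge\lambda$. This gives (i). For used vertices the inequalities are reversed. Arcs that carry flow have reduced cost zero, so each path in a decomposition of the flow costs $\pi(i)-\pi(j)\le\lambda$. □

Thus an edge outside the kernel whose ends both remain closed has reduced cost at least $\lambda$. The next lemma limits how negative the other reduced costs can be. Write $\lambda^+=\max(\lambda,0)$.

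LEMMA 3.3. *W.h.p., in every round, $\mathrm{dist}(i,j)\le\ell\lambda^+$ for all sources $i$ and sinks $j$ that are closed at the start of the round.*

PROOF. For a closed source $i$ and a label $s$, the *batch* $(i,s)$ is the set of edges of band $t$ and label $s$ that join $i$ to closed sinks. We define a target for this batch without looking at it.

Let $H'$ be $H_t$ with the batch removed. Let $\mathrm{dist}'$ denote the residual distances at a minimum-cost flow in $H'$; by §2.1 they are determined by $H'$. Put $k=\lceil N/2\rceil$. By a fixed rule, choose $k$ disjoint couples $(j_1,i_1),\dots,(j_k,i_k)$, each consisting of a closed sink and a closed source, so as to minimize $\max_r\mathrm{dist}'(j_r,i_r)$. Draw an arc from couple $r$ to couple $r'$ if $\mathrm{dist}'(i_r,j_{r'})\le0$. If this digraph has a set as in the conclusion of Lemma 2.2, choose one by a fixed rule and call it the *core*.

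Call the batch *bad* if the core exists, at least $N/4$ of its sinks are not adjacent to $i$ in $H'$, and no edge of the batch ends in the core.

The earlier rounds depend only on earlier bands, on the pairs at vertices that were opened, and on the solver's coins. Condition on all this and on $H'$. The core is then determined. Each pair from $i$ to a closed sink that is not an edge of $H'$ belongs to the batch independently, with probability at least $p/(L^2B)\ge L^2/(2n)$. So the batch is bad with probability at most $e^{-L/8}$. Define batches and badness for closed sinks in the same way, with the sources of the core as the target. There are at most $2nBR$ batches in all, so w.h.p. none is bad. Assume this and Lemma 3.1.

Fix a closed source $i$. At most $\lfloor\Theta\rfloor$ of its edges carry flow, so two of its batches consist entirely of idle edges. Each path of Lemma 3.2(ii) leaves $i$ at most once. Hence one of these two batches is avoided by at least $k$ of the paths. Consider $H'$ for that batch.

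The flow $f_t$ has minimum cost in $H'$, and the $k$ paths survive. So every chosen couple has $\mathrm{dist}'(j_r,i_r)\le\lambda$. By Lemma 3.1, any two disjoint sets of at least $k/10$ couples are joined, in each direction, by an idle edge of band $t$ that does not meet $i$. Such an edge is a residual arc in $H'$ of cost at most zero. Lemma 2.2 therefore shows that the core exists.

The core has at least $2N/5$ sinks, and at most $N/10$ of them are adjacent to $i$ in $H'$. Since the batch is not bad, it contains an edge into the core. This edge is idle and has cost at most zero. From its end we can reach the source of any couple of the core by passing through at most $2\log n+2$ couples. As $\mathrm{dist}\le\mathrm{dist}'$, the source $i$ reaches at least $2N/5$ closed sources within distance $\ell\lambda^+/2$.

Symmetrically, every closed sink $j$ is reached from at least $2N/5$ closed sinks within that distance. Lemma 3.1 joins the two sets by a residual arc of cost at most zero. □

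Fix an integral minimum-cost flow $f^*$ of the whole network. Let $\Phi_t$ be the total flow that $f^*$ places on edges outside $H_t$.

LEMMA 3.4. *Assume the conclusion of Lemma* 3.3. *If $f_t$ costs more than $f^*$, then $\Phi_{t+1}\le\frac{\ell}{\ell+1}\Phi_t$.*

PROOF. The circulation $f^*-f_t$ has negative cost, and hence negative reduced cost. Its part in $H_t$ consists of residual arcs and contributes a nonnegative amount.

An edge $(i,j)$ outside $H_t$ has both ends closed. Its reduced cost is at least
$$\pi(i)-\pi(j)\ge-\mathrm{dist}(i,j)\ge-\ell\lambda^+ .$$
It follows that $\lambda>0$. Let $\Phi'$ be the part of $\Phi_t$ on edges whose ends both remain closed. These edges have reduced cost at least $\lambda$, so
$$\lambda\Phi'-\ell\lambda(\Phi_t-\Phi')<0 .$$
The lemma follows because $\Phi_{t+1}\le\Phi'$. □

PROOF OF THEOREM 3.1. The kernels increase. If $f_R$ were not optimal, no earlier $f_t$ would be optimal. Since $\Phi_1\le A<n^2$, Lemma 3.4 would give $\Phi_R<1$. But then $H_R$ would contain $f^*$, a contradiction.

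Steps (1) and (2) take $O(m)$ time. Step (3) makes $2R$ calls to the algorithm of Theorem 2.1, each w.h.p. on $O(Rnd/L)$ arcs. Their total time is $O(R^2nd\log^{c_0}n/L)=o(m)$. □

## 4. A maximum flow algorithm for sparse transportation problems

We now ignore costs and allow a large total supply. Consider instances that satisfy the following conditions, in which $K$ and $\epsilon$ may depend on $n$.

(a) The capacities are i.i.d. on $\{0,1,\dots,K\}$.

(b) The pair $(a,b)$ is $\epsilon$-slack.

(c) $d\ge Q^{20}$, where $Q=KL^5/\epsilon$.

THEOREM 4.1 (Sparse Transportation Theorem). *Under conditions* (a)–(c), *the Sparse Transportation Algorithm finds a maximum flow and a minimum cut in $O(m)$ time w.h.p.*

### 4.1. The deterministic relaxation

There is no time to write out an $n\times n$ matrix, so we solve the relaxation implicitly.

LEMMA 4.1. *In $O(m)$ time one can represent a matrix $x$ with row sums $a$, column sums $b$ and entries in $[0,(1-\epsilon/2)\mu]$. Any entry can then be evaluated in $O(1)$ time. For any given $Y\subseteq T$, all the sums $x(i,Y)$ can be found in $O(m)$ time, and likewise for columns.*

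PROOF. Divide the sources of positive supply into $O(\log n/\epsilon)$ classes $S_k$, within each of which supplies differ by a factor of at most $1+\epsilon/5$. Divide the sinks into classes $T_l$ in the same way. Summing the matrix of condition (b) over blocks shows that there are numbers
$$0\le F_{kl}\le(1-\epsilon)\mu|S_k||T_l|$$
with row sums $a(S_k)$ and column sums $b(T_l)$. A maximum flow computation on the classes finds such numbers in $O(Q^3)$ time. For $i\in S_k$ and $j\in T_l$, put
$$x_{ij}=F_{kl}\,\frac{a_i}{a(S_k)}\,\frac{b_j}{b(T_l)},$$
and put $x_{ij}=0$ elsewhere. The row and column sums are exact, and $x_{ij}\le(1-\epsilon)(1+\epsilon/5)^2\mu\le(1-\epsilon/2)\mu$. The sums $x(i,Y)$ are obtained from the numbers $b(Y\cap T_l)$. □

### 4.2. The Sparse Transportation Algorithm

Put $\eta=1/Q$, so that $\eta\le\epsilon/2$. Call a vertex *light* if its supply or demand is at most $\Delta/Q^4$, and *heavy* otherwise. Let $S_h$ and $T_h$ be the heavy sources and sinks.

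*Step* (1). If $A\le nd/L^5$, run the Light Transportation Algorithm with zero costs and go to Step (5).

*Step* (2) [*Deterministic Relaxation*]. Construct $x$ as in Lemma 4.1. Call a source $i$ *open* if $x(i,T\setminus T_h)>\Delta/Q^3$, and a sink $j$ *open* if $x(S\setminus S_h,j)>\Delta/Q^3$. The other vertices are *closed*.

*Step* (3) [*Mimicking*]. Reserve each edge independently with probability $\eta$. The kernel $H$ consists of the reserved edges and the edges with an open end. Saturate each edge outside $H$ whose ends are both heavy, independently, with probability
$$\frac{(1-\eta/4)\,x_{ij}}{(1-\eta)\,\mu}\le1 .$$
Leave the other edges outside $H$ empty. Let $a',b'$ be the remaining supplies and demands.

*Step* (4) [*Fine-Tuning*]. Find a maximum flow in $H$ for $(a',b')$ and add it to the flow of Step (3).

*Step* (5). Search the residual graph of the whole instance to obtain a minimum cut.

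### 4.3. Analysis of the Sparse Transportation Algorithm

By Theorem 3.1 we may assume $A>nd/L^5$. Since $\Delta\le Kd$, this gives $A\ge n\Delta/Q$. No supply or demand exceeds $\Delta$, and the light vertices on either side account for at most $n\Delta/Q^4$ units. Therefore
$$|S_h|,\ |T_h|\ge n/(2Q),\tag{2}$$
and at most $n/Q$ vertices on each side are open.

Write $c_H$ for the capacities in the kernel. Their mean $\mu'_{ij}$ is $\mu$ if $i$ or $j$ is open, and $\eta\mu$ otherwise. Let $x'_{ij}=\eta x_{ij}/4$ if both ends are closed and heavy, and let $x'_{ij}=x_{ij}$ otherwise. The row and column sums of $x'$ are the expectations of $a'$ and $b'$. Put $\nu=\Delta/Q^9$. Each of the next two lemmata also holds with sources and sinks exchanged.

LEMMA 4.2. *W.h.p. the following statements hold.*

(i) *For every source $i$, $|a'_i-x'(i,T)|\le\nu$ and $c_H(i,T_h)\ge\mu'(i,T_h)-\nu$.*

(ii) *For all $X\subseteq S$ and $Y\subseteq T$, $c_H(X,Y)\ge\mu'(X,Y)-n\nu$.*

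(iii) *Every heavy sink has $b'_j\ge\Delta/(8Q^5)$.*

(iv) *For every sink $j$, $c_H(X_j,j)\le\mu|X_j|+\nu$, where $X_j$ is the set of reachable sources in the instance of Step* (4) *with $j$ deleted.*

PROOF. We have $\Delta\ge d\ge Q^{20}$, so $\nu^2/(K\Delta)\ge Q$. By (1), each inequality in (i) fails with probability at most $2e^{-Q/3}$. Each of the $4^n$ inequalities in (ii) fails with probability at most $2e^{-nQ/3}$.

Since $x'\ge\eta x/4$, the sink version of (i) gives $b'_j\ge\Delta/(4Q^5)-\nu$ for heavy $j$. This proves (iii). Step (3) ships nothing at light vertices, so $a'$ and $b'$ are nonnegative.

For (iv), imagine that the reserving coin is tossed for every pair, whether or not it is an edge. Condition on all the coins of Step (3), and on all capacities except those of the kernel pairs at $j$. This determines $a'$, $b'$ and $X_j$. The remaining capacities are independent with mean $\mu$, so (1) applies. □

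We assume these statements from now on.

LEMMA 4.3. *For every source $i$ and every $Y\subseteq T$,*
$$\mu'(i,Y)-x'(i,Y)\ge\tfrac12\eta\mu\,|Y\cap T_h|-\Delta/Q^3.\tag{3}$$
*Moreover, $c_H(i,T_h)>a'_i$ if $i$ is closed.*

PROOF. If either end of $(i,j)$ is open, then $\mu'_{ij}-x'_{ij}\ge\epsilon\mu/2\ge\eta\mu$. If both ends are closed and heavy, the difference is at least $3\eta\mu/4$. This proves (3) for open $i$. It also proves (3) for closed heavy $i$, because the light sinks then contribute at least $-\Delta/Q^3$. For light $i$, use $\mu'_{ij}\ge\eta\mu$ and $x'(i,T)\le\Delta/Q^4$.

For closed $i$, apply (3) with $Y=T_h$, together with (2) and Lemma 4.2(i). This gives
$$c_H(i,T_h)-a'_i\ge\Delta/(4Q^2)-2\Delta/Q^3-2\nu>0.\qquad\square$$

LEMMA 4.4. *In the instance of Step* (4), *let $X$ be the set of reachable sources and $Y$ the set of unreachable sinks. Then $|X|\le n/Q^6$ or $|Y|\le n/Q^6$.*

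PROOF. Write $\bar X=S\setminus X$ and $\bar Y=T\setminus Y$. The maximum flow has value $a'(\bar X)+c_H(X,Y)+b'(\bar Y)$, which is at most $a'(S)$. By Lemma 4.2(i) and (ii),
$$[\mu'(X,Y)-x'(X,Y)]+x'(\bar X,\bar Y)\le3n\nu.\tag{4}$$

*Case* 1 [$|Y\cap T_h|\ge n/(10Q)$]. By (3), each source in $X$ contributes at least $\Delta/(40Q^2)$ to the bracket. Hence $|X|\le120n/Q^7\le n/Q^6$.

*Case* 2 [$|X\cap S_h|\ge n/(10Q)$]. Symmetrically, $|Y|\le n/Q^6$.

*Case* 3 [neither holds]. Each of $a(X)$ and $b(Y)$ is at most $n\Delta/(10Q)+n\Delta/Q^4$. Hence
$$x(\bar X,\bar Y)\ge A-a(X)-b(Y)\ge n\Delta/(2Q),$$
and $x'(\bar X,\bar Y)\ge n\Delta/(8Q^2)$. By (3), the bracket in (4) is at least $-n\Delta/Q^3$. This contradicts (4). □

PROOF OF THEOREM 4.1. Suppose first that $|X|\le n/Q^6$. If a heavy sink $j$ were reachable in the kernel, Lemma 2.1 would give $X_j=X$ and
$$b'_j\le c_H(X_j,j)\le\Delta/Q^6+\nu ,$$
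contrary to Lemma 4.2(iii). So no heavy sink is reachable. A reachable source must then saturate all its kernel edges to $T_h$. By Lemma 4.3, a closed source cannot do so.

Thus the reachable vertices of the kernel are open sources and light sinks. Now restore the edges outside $H$. None of them meets an open source, and those that meet a light sink are empty. They therefore add no residual arc leaving the reachable set, and the combined flow is maximum in the whole instance.

Suppose instead that $|Y|\le n/Q^6$. Every sink from which an unmet demand can be reached lies in $Y$. The same argument applies after reversing all edges and exchanging supplies with demands.

W.h.p. the kernel has $O(nd/Q)$ edges, so Step (4) takes $o(m)$ time. The other steps take $O(m)$ time. □

## 5. The minimum-cost problem with large supplies

Consider instances that satisfy the following conditions, where $C$ is a sufficiently large constant.

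(a) The capacities are i.i.d. on $\{0,1,\dots,K\}$.

(b) The costs are independent of the capacities and uniform on $\{1,\dots,U\}$, where $n\le U\le n^{O(1)}$.

(c) The pair $(a,b)$ is $\epsilon$-interior.

(d) $d\ge(K\log n/\epsilon)^C$.

THEOREM 5.1 (Minimum-Cost Transportation Theorem). *Under conditions* (a)–(d), *w.h.p. the instance is feasible and the Minimum-Cost Algorithm finds an optimal flow in $O(m)$ time.*

Divide the costs by $U$, so that they lie in $(0,1]$. Write $[z]$ for the point of $[0,1]$ nearest to $z$.

### 5.1. An expansion property

LEMMA 5.1. *Suppose the matrix $t_{ij}=[u_i+v_j]$ has the same row and column sums as some matrix with entries in $[\epsilon,1-\epsilon]$. Let $I$ be the set of pairs with $\epsilon/4\le u_i+v_j\le1-\epsilon/4$. Then every $Z\subseteq S\cup T$ with $|Z|\le n$ is joined to its complement by at least $hn|Z|$ pairs of $I$, where $h=\epsilon^{16}/2^{32}$.*

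PROOF. Place source $i$ at the point $z_i=u_i-\frac12$ of the real line, and sink $j$ at $z_j=-v_j$. Call $i$ and $j$ *close* if $|z_i-z_j|\le\frac12-\frac\epsilon2$.

*Every threshold $\theta$ has the property that at least an $\epsilon$ fraction of the pairs it separates are close.* Let $X$ be the sources above $\theta$ and $Y$ the sinks at or below it. The quantity
$$\sum_{X\times Y}(1-t_{ij})+\sum_{\bar X\times\bar Y}t_{ij}$$
has one term for each separated pair and depends only on the row and column sums of $t$. So its terms average at least $\epsilon$. Each term equals $\max(0,\frac12-|z_i-z_j|)$, which is at most $\frac12$ for a close pair and less than $\epsilon/2$ otherwise. The claim follows.

*Every vertex is close to at least $\kappa n$ others, where $\kappa=\epsilon^2/4$.* Take a source $i$. At least $\epsilon n/2$ sinks have $t_{ij}\ge\epsilon/2$, and at least as many have $t_{ij}\le1-\epsilon/2$. If fewer than $\epsilon n/4$ sinks are close to $i$, then at least $\epsilon n/4$ lie on each side of $z_i$. The threshold $z_i$ then separates at least $\epsilon n^2/4$ pairs, of which at least $\kappa n^2$ are close. The sink of each such close pair is close to $i$. Sinks are treated in the same way.

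Cut the line into intervals of length $\epsilon/8$. The sources in an interval form one *cell*, and the sinks form another. If two cells contain a close pair, all pairs between them belong to $I$. Sources at distance at least one have no close sink in common, and vice versa. Hence there are at most $q=40/(\epsilon\kappa)$ nonempty cells.

Call a cell, and each vertex in it, *big* if it has at least $\sigma n$ vertices, where $\sigma=\epsilon\kappa^2/(10q)=\epsilon^8/25600$. At most $\epsilon\kappa^2n/10$ vertices are not big. So every vertex is close to at least $\kappa n/2$ big vertices.

*The close pairs connect the big vertices.* A vertex lying between the ends of a close pair is close to one of those ends. Different components therefore occupy disjoint intervals. Each component has at least $\kappa n/2$ sources and as many sinks. A threshold between two consecutive components would separate at least $\epsilon\kappa^2n^2/2$ close pairs, all with an end that is not big. There are not so many such pairs.

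Color each big cell by the side, $Z$ or its complement, that holds at least half of it. If two big cells of different colors contain a close pair, then at least $\sigma^2n^2/4\ge hn|Z|$ pairs of $I$ cross the cut. Otherwise all big cells have one color. Every vertex on the other side then lies in at least $\kappa n/4$ crossing pairs of $I$, and there are at least $|Z|$ such vertices. □

### 5.2. The Minimum-Cost Algorithm

Put $w=h/L^2$ and $\delta=hw/(24K)$.

*Step* (1) [*Deterministic Relaxation*]. Group the supplies into intervals of length $\delta\Delta$ and replace each by the mean of its group. Do the same for the demands. Among matrices $0\le t\le1$ that are constant on blocks, and for which $\mu t$ has these row and column sums, minimize $\sum t_{ij}^2$. Find multipliers $u,v$, constant on groups, such that $t_{ij}=[u_i+v_j]$.

*Step* (2) [*Mimicking*]. Let $r_{ij}=\gamma_{ij}-u_i-v_j$. Saturate the edges with $r_{ij}<-1/L$, and leave empty those with $r_{ij}>1/L$.

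*Step* (3) [*Fine-Tuning*]. Meet the remaining supplies and demands at minimum cost on the other edges.

### 5.3. Analysis of the Minimum-Cost Algorithm

Averaging the matrix of condition (c) over blocks shows that Step (1) is feasible and that Lemma 5.1 applies. The form of $t$ follows from the optimality conditions. Step (1) is a convex quadratic program with $O(\delta^{-2})$ variables. It can be solved in time polynomial in $1/\delta$ and $\log n$ [KTK], which is $O(m)$ by (d). Step (2) needs only two integer cost thresholds for each block. W.h.p. it leaves $O(nd/L)$ edges, so the total time is $O(m)$.

Let $f_0$ saturate exactly the edges with $r_{ij}\le0$. Each edge gives one residual arc of $f_0$, to which we assign the *length* $|r_{ij}|$. Call an arc *short* if its length is at most $w$.

LEMMA 5.2. *W.h.p. the following statements hold.*

(i) *At each vertex, $f_0$ misses the supply or demand by at most $hwd/8$.*

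(ii) *Each vertex meets at most $5wd$ short arcs.*

(iii) *For each $Z\subseteq S\cup T$ with $|Z|\le n$, at least $hwd|Z|/4$ short arcs leave $Z$, and at least that many enter it.*

PROOF. The expected flow at source $i$ is within $\Delta/U$ of $\mu\sum_jt_{ij}$, and hence within $2\delta\Delta$ of $a_i$. By (1) and (d), the actual error is at most $3\delta\Delta\le hwd/8$. Sinks are similar. A vertex meets at most $3wd$ short arcs in expectation, which gives (ii).

A pair of $I$ gives a short arc in a prescribed direction with probability at least $pw/2$, independently of other pairs. By Lemma 5.1, the expected number leaving $Z$ is at least $hwd|Z|/2$, and so is the expected number entering it. By (1), statement (iii) fails for $Z$ with probability at most $4\exp(-hwd|Z|/24)$. Condition (d) allows us to sum over the at most $(2n)^{k}$ sets of each size $k$. □

PROOF OF THEOREM 5.1. By (i) and (iii), the short arcs across any cut have enough capacity to correct the imbalance of its smaller side. The supply-demand theorem [Ga] shows that the instance is feasible.

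Let $f$ be any optimal flow. On feasible flows, the costs $r$ and $\gamma$ give objective values that differ by a constant. Hence $g=f-f_0$ is a flow of least total length, on the residual arcs of $f_0$, that corrects the imbalances. Let $\pi$ be a potential for $g$. If an arc carries part of $g$, then $\pi$ rises along it by at least its length. If an arc is not saturated by $g$, then $\pi$ rises along it by at most its length.

Let $Z_\theta=\{y:\pi(y)\le\theta\}$, and suppose $1\le|Z_\theta|\le n$. No part of $g$ enters $Z_\theta$. By (i), at most $hwd|Z_\theta|/8$ units leave it. Every arc has capacity at least one, so (iii) gives at least $hwd|Z_\theta|/8$ unsaturated short arcs leaving $Z_\theta$. Their heads lie in $Z_{\theta+w}$. By (ii),
$$|Z_{\theta+w}|\ge(1+h/40)|Z_\theta| .$$
Thus more than half of all vertices have potential within $O(w\log n/h)$ of the minimum. The same argument with entering arcs applies to the maximum. The range of $\pi$ is therefore $O(\log n/L^2)$, which is less than $1/L$.

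It follows that $g$ vanishes on every arc of length greater than $1/L$. So $f$ agrees with the choices made in Step (2), and Step (3) finds an optimal flow. □

## 6. Further work

*Nearly saturated cuts.* Theorem 4.1 removes the additive margin of [KMN] but retains a multiplicative one, which may tend to zero. We have not proved a linear bound for sparse instances in which large supplies fill a cut of the deterministic relaxation exactly, or overfill it.

*Smaller degrees.* The power of $\log n$ in our degree conditions depends on the general flow algorithm, and we have not optimized the exponent 20. Degrees near $\log n$ would seem to require a different fine-tuning step.

*Other costs.* Theorem 3.1 permits any cost distribution, whereas Theorem 5.1 uses uniformity to obtain short arcs in both directions. A distribution with gaps would appear to need the two arguments together. The questions of [KMN] on layered graphs and multicommodity flows are not addressed here.
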